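\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lam}{\lambda}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{Variance Reduction via Accelerated Proximal Steps and the\\ Golden-Ratio Price of an Unknown Norm in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

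\begin{abstract}
We study stochastic composite optimization over a bounded domain. The smooth part is strongly convex on $\R^d$ with condition number $\kappa$, and each gradient query uses a fresh sample. Suppose that, in some quadratic norm, the smooth part is $1$-strongly convex and the gradient noise has variance at most $\nu$ in the dual norm. A method that knows this norm needs about $\nu/\eps$ samples to reach accuracy $\eps$, whereas the standard Euclidean guarantee can be as large as $\kappa\nu/\eps$. We show that, in high dimension and at high accuracy, the optimal overhead for not knowing the norm is $\kappa^{\gamma+o(1)}$, where $\gamma=(\sqrt5-1)/2\approx0.618$.

The upper bound is attained by a recursive accelerated proximal method. It bounds the expected number of samples in every dimension, up to an additive term that is linear in $\kappa$ apart from logarithms, and confidence $1-p$ costs a factor $\log(1/p)$. The lower bound holds for all randomized methods when $\nu/\eps\ge\kappa$ and the dimension is at least of order $\kappa^6\log(\nu/\eps)$.
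\end{abstract}

\section{Introduction}

Gradient noise does little harm in directions where the objective curves sharply. An algorithm, however, is rarely told which directions these are. This paper determines what that missing information costs for the stochastic convex composite problem
\begin{equation}\label{eq:prob}
\phi_*:=\min_{x\in\R^d}\{\phi(x):=f(x)+h(x)\}.
\end{equation}
Here $h$ is a known closed convex function with a bounded domain. The function $f$ is $L$-smooth and $\mu$-strongly convex, and it is accessed only through unbiased stochastic gradients of bounded variance. We write $\kappa=L/\mu$.

If the variance is at most $\sigma^2$, accelerated stochastic approximation finds an $\eps$-solution in expectation with $\cO(\sqrt\kappa\log(1/\eps)+\sigma^2/(\mu\eps))$ samples \cite{GL}. High-probability versions under bounded variance are given in \cite{NNTJ,DDXZ,Gor}. Liang \cite{Liang} studies a stochastic proximal point method with a constant prox stepsize and argues that proximal regularization by itself reduces variance. That paper ends by asking whether restarted acceleration within the proximal point framework can reduce variance further, and whether such methods can adapt to the structure of the problem.

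The term $\sigma^2/(\mu\eps)$ cannot be improved in the worst case \cite{NY}, because all the noise may lie in the flattest direction. Any further reduction must therefore use the alignment of noise and curvature. We measure it as follows. Suppose that for some positive definite matrix $M$,
\begin{equation}\label{eq:intro}
f(x)-\tfrac12x^\top Mx\ \text{ is convex},\qquad\text{and the gradient noise $e$ satisfies }\ \E[e^\top M^{-1}e]\le\nu .
\end{equation}
The choice $M=\mu\,\Id$ gives $\nu=\sigma^2/\mu$, but the best $M$ may give a value as small as $\sigma^2/L$. If $M$ is known, the leading term of the sample complexity is $\cO(\nu/\eps)$. If it is unknown, the results above give $\cO(\kappa\nu/\eps)$. As far as we know, this is the best dimension-free bound available under \eqref{eq:intro}.

Several lines of work adapt to geometry under other conditions. Iterate averaging attains the optimal covariance asymptotically when $f$ is twice differentiable near its minimizer \cite{PJ}. Nonasymptotic results of this kind rest on additional structure, such as a quadratic objective, a Lipschitz Hessian, or smooth samples that can be evaluated at several points \cite{BM,FGKS,JKKNS,JP}. Full-matrix adaptive methods \cite{DHS,vEK} have guarantees that depend on the dimension or on an effective rank. For unknown scalar parameters, such as $\mu$ or the distance to a solution, the price of adaptivity is studied in \cite{JN,CH}. The unknown in \eqref{eq:intro} is a matrix, and it is only a lower bound on a Hessian that may vary arbitrarily fast.

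\paragraph{The method in a nutshell.}
Mirror descent would reach the rate $\nu/\eps$ if it had a suitable kernel that is strongly convex with respect to $M$. We have oracle access to one such function, namely $\phi$. We therefore run restarted accelerated dual averaging with the kernel $\phi/t+\frac{\mu}{64}\|\cdot-c\|^2$, where $c$ is the restart point and $t\ge1$. The outer method then needs about $t\nu/\eps$ samples.

Each of its steps is a proximal subproblem with a constant prox stepsize and a condition number of about $\kappa/t$. These subproblems need not be solved accurately. Nearly unbiased estimates of their solutions suffice, because the outer method averages them. The subproblems again satisfy \eqref{eq:intro}, so the method can call itself. Up to logarithms, its overhead $T(\kappa)$ over $\nu/\eps$ satisfies
\[
T(\kappa)\lesssim t+(\kappa/t)\,T(\kappa/t).
\]
One level of recursion thus turns an exponent $\beta$ into $(1+\beta)/(2+\beta)$. The positive fixed point of this map is $\gamma=(\sqrt5-1)/2$.

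\paragraph{Contributions.}
We prove that $\gamma$ is the optimal exponent. The precise assumptions are (A1)--(A5) in Section~\ref{sec:method}.
\begin{itemize}
\item Theorem~\ref{thm:upper} gives methods with overhead exponents $\frac23,\frac58,\frac{13}{21},\ldots\downarrow\gamma$, up to logarithmic factors and a lower-order additive term. They work in every dimension and use neither $M$ nor any regularity of the Hessian. They may query gradients outside $\dom h$. They succeed with probability $1-p$, at the cost of a factor $\log(1/p)$ in the expected number of samples.
\item Theorem~\ref{thm:lower} gives lower bounds with exponents $\frac12,\frac35,\frac8{13},\ldots\uparrow\gamma$. They hold for every randomized method, provided that $\kappa$ is large, $\nu/\eps\ge\kappa$, the allowed diameter is at least $\sqrt{10\eps/\mu}$, and $d\gtrsim\kappa^6\log(\nu/\eps)$.
\end{itemize}
When $\nu$ is of order $\sigma^2/L$, the first result improves the classical term $\sigma^2/(\mu\eps)$ by a factor $\kappa^{1-\gamma-o(1)}$. In this sense, acceleration combined with proximal steps does reduce variance, as suggested in \cite{Liang}. The second result shows that no method brings the overhead down to $\sqrt\kappa$.

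Several of our tools are standard. Accelerated dual averaging is from \cite{Tseng,Xiao}, and the restart scheme follows \cite{GL}. Kernels that approximate the objective appear in statistical preconditioning \cite{SSZ,HXBBM}. Nearly unbiased estimates of proximal points, and their use in accelerated methods, are due to \cite{ACJJS}, which builds on \cite{BG}. The lower bound uses randomly rotated chain functions \cite{NY,CDHS} and the Bernoulli masking of \cite{ACDFSW}. The new ingredients are the recursion on the objective's own kernel and the nested hard instance that matches it.

\paragraph{Organization of the paper.}
Section~\ref{sec:method} states the assumptions and the method. Section~\ref{sec:ada} analyzes the accelerated outer loop, and Section~\ref{sec:pss} analyzes the subproblem solver and the recursion. Section~\ref{sec:pb} boosts the success probability and proves the upper bound. Section~\ref{sec:hard} constructs the hard function, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:conc} lists open questions. Appendix~\ref{sec:tech} proves a technical lemma.

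\subsection{Basic notation and definitions}

The Euclidean norm is $\|\cdot\|$, and $\|x\|_M^2=x^\top Mx$. The coordinate vectors are $\be_i$, the all-ones vector is $\mathbf 1$, and $a_+=\max\{a,0\}$. A function $g$ is $\alpha$-strongly convex with respect to $M$ if $g-\frac\alpha2\|\cdot\|_M^2$ is convex. When no matrix is named, we mean $M=\Id$. The Fibonacci numbers are $F_1=F_2=1$ and $F_{k+2}=F_{k+1}+F_k$. Constants hidden in $\cO_r$ and $\Omega_r$ depend only on $r$.

\section{Accelerated Stochastic Proximal Method and Main Results}\label{sec:method}

We assume that the following conditions hold for some positive definite matrix $M$ and some $\nu>0$:
\begin{itemize}
\item[(A1)] at any $x\in\R^d$, an oracle draws a fresh independent sample $\xi$ and returns $s(x,\xi)$, where $\E[s(x,\xi)]=\nabla f(x)$;
\item[(A2)] $\E\|s(x,\xi)-\nabla f(x)\|_{M^{-1}}^2\le\nu$ for every $x\in\R^d$;
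\item[(A3)] $\nabla f$ is $L$-Lipschitz continuous on $\R^d$;
\item[(A4)] $f$ is $\mu$-strongly convex, and $1$-strongly convex with respect to $M$;
\item[(A5)] $h$ is proper, closed and convex, and $\dom h$ has diameter at most $D$.
\end{itemize}
A method is given $L,\mu,\nu,D$, a point of $\dom h$, and the function $h$ together with its proximal mapping. \emph{It is not given $M$.}

Let $x_*$ be the solution of \eqref{eq:prob}. Assumptions (A3) and (A4) imply $M\preceq L\,\Id$. Hence, for all $e$ and $x$,
\begin{equation}\label{eq:basic}
\|e\|^2\le L\|e\|_{M^{-1}}^2,\qquad
\phi(x)-\phi_*\ge\tfrac12\max\{\mu\|x-x_*\|^2,\ \|x-x_*\|_M^2\}.
\end{equation}
We use the abbreviations
\begin{equation}\label{eq:abbr}
I=\lceil28\sqrt\kappa\,\rceil,\qquad \ell=\log\Big(3+\kappa+\frac{LD^2}{\eps}\Big),\qquad \beta_r=\frac{F_{2r+1}}{F_{2r+2}}.
\end{equation}
Note that $\beta_0=1$ and $\beta_r=(1+\beta_{r-1})/(2+\beta_{r-1})$.

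For $t\ge1$, a \emph{$t$-kernel} is a family of closed functions $\omega_c$, indexed by $c\in\dom h$ and finite on $\dom h$, with the following properties. Each $\omega_c$ is $(\mu/32)$-strongly convex, is $(1/t)$-strongly convex with respect to $M$, and satisfies
\begin{equation}\label{eq:range}
\omega_c(x_*)-\min\omega_c\le\tfrac1{64}\big(\mu\|x_*-c\|^2+\|x_*-c\|_M^2\big).
\end{equation}
We use three examples:
\begin{align}
\omega_c&=\tfrac{\mu}{64}\|\cdot-c\|^2, && t=32\kappa, \label{ker:E}\\
\omega_c&=\tfrac{\mu}{64}\|\cdot-c\|^2+\tfrac1{64}\|\cdot-c\|_M^2, && t=32, \label{ker:M}\\
\omega_c&=\tfrac{\mu}{64}\|\cdot-c\|^2+\tfrac1t\phi, && \text{any } t\ge1. \label{ker:P}
\end{align}
The first is a $t$-kernel because $M\preceq L\,\Id$. The second requires $M$ and serves only as a benchmark. The third satisfies \eqref{eq:range} because $\min\omega_c\ge\phi_*/t$.

Algorithm~\ref{alg:main} restarts the accelerated dual averaging routine ADA of Section~\ref{sec:ada}.

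\begin{algorithm}[H]
\caption{Accelerated Stochastic Proximal Method, ASPM$(\eps)$}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} A point $\bar w_0\in\dom h$, a $t$-kernel, and $\eps>0$. Set $K=1+\lceil\log_2(1+LD^2/\eps)\rceil$.
\FOR{$k=1,\ldots,K$}
\STATE \textbf{Step 1.} Set $\eps_k=2^{K-k}\eps$, \ $q_k=\lceil24t\nu/(I\eps_k)\rceil$, and $v_k=I\eps_k/(256L)$.
\STATE \textbf{Step 2.} Compute $\bar w_k=\mathrm{ADA}(\omega_{\bar w_{k-1}},q_k,v_k)$.
\ENDFOR
\STATE \textbf{Output:} $\bar w_K$.
\end{algorithmic}
\end{algorithm}

We write ASPM$_0$ for Algorithm~\ref{alg:main} with kernel \eqref{ker:E}. Its subproblems are solved exactly by the proximal mapping of $h$. For $r\ge1$, ASPM$_r$ uses kernel \eqref{ker:P} with $t=\kappa^{\beta_r}$. Its subproblems are handled by the solver PSS of Section~\ref{sec:pss}, which calls ASPM$_{r-1}$.

Theorem~\ref{thm:upper} bounds the sample complexity of ASPM$_r$ combined with a probability booster. Theorem~\ref{thm:lower} is the lower bound, and Corollary~\ref{cor:main} combines the two.

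\section{Analysis of Accelerated Dual Averaging}\label{sec:ada}

This section shows that accelerated dual averaging tolerates large errors in its subproblems, as long as the errors are nearly unbiased. We use the weights
\[
a_i=\frac{2i}{I(I+1)},\qquad A_i=\sum_{j=1}^ia_j .
\]
They satisfy $A_0=0$, $A_I=1$, $a_i^2/A_i\le4/I^2$, and $\sum_{i=1}^Ia_i^2\le4/(3I)$.

\begin{algorithm}[H]
\caption{Accelerated Dual Averaging, ADA$(\omega,q,v)$}\label{alg:ada}
\begin{algorithmic}
\STATE \textbf{Input:} A member $\omega$ of a $t$-kernel, an integer $q\ge1$, and $v>0$.
\STATE \textbf{Step 0.} Obtain an estimate $\hat z_0$ of $z_0=\argmin\omega$, and set $x_0=\hat z_0$.
\FOR{$i=1,\ldots,I$}
\STATE \textbf{Step 1.} Set $y_i=(A_{i-1}x_{i-1}+a_i\hat z_{i-1})/A_i$. Let $s_i$ be the mean of $q$ oracle answers at $y_i$.
\STATE \textbf{Step 2.} Obtain an estimate $\hat z_i$ of $z_i=\argmin_z\{\sum_{j\le i}a_j\inner{s_j}{z}+A_ih(z)+\omega(z)\}$.
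\STATE \textbf{Step 3.} Set $x_i=(A_{i-1}x_{i-1}+a_i\hat z_i)/A_i$.
\ENDFOR
\STATE \textbf{Output:} $w=\argmin_u\{\inner{\bar s}{u}+h(u)+L\|u-x_I\|^2\}$, where $\bar s$ is the mean of $qI$ oracle answers at $x_I$.
\end{algorithmic}
\end{algorithm}

The estimates need not lie in $\dom h$. We require that each error $\zeta_i=\hat z_i-z_i$ satisfy
\begin{equation}\label{eq:est}
\|\E\zeta_i\|^2\le v/I^3,\qquad \E\|\zeta_i\|^2\le v,
\end{equation}
conditionally on everything generated before $\hat z_i$ is requested. The main result of the section is the following.

\begin{proposition}\label{prop:ada}
Let $\Omega=\omega(x_*)-\min\omega$. If \eqref{eq:est} holds, then
\[
\E[\phi(w)]-\phi_*\le4\Omega+\frac{6t\nu}{qI}+\frac{64Lv}{I}.
\]
\end{proposition}

For the proof we normalize the problem. Subtract $\nabla f(x_*)$ from all oracle answers, move the linear function $\inner{\nabla f(x_*)}{\cdot}$ from $f$ to $h$, and keep $\omega$ fixed. This does not change the iterates. Since $-\nabla f(x_*)\in\partial h(x_*)$, after adding constants we may assume that
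\begin{equation}\label{eq:norm}
f\ge0,\qquad h\ge0,\qquad f(x_*)=h(x_*)=0,\qquad\nabla f(x_*)=0 .
\end{equation}

\begin{lemma}\label{lem:sum}
Let $\bar x=\sum_{i=1}^Ia_iz_i$ and $\mathcal E=\Omega+\frac{4t\nu}{3qI}+\frac{14Lv}{I}$. Under \eqref{eq:est} and \eqref{eq:norm}, we have $\E[f(x_I)+h(\bar x)]\le2\mathcal E$.
\end{lemma}

\begin{proof}
Put $\alpha=\mu/32$, $e_i=s_i-\nabla f(y_i)$, and $f_i(z)=f(y_i)+\inner{\nabla f(y_i)}{z-y_i}$. The point $z_i$ minimizes
\[
\Gamma_i(z)=\omega(z)+\sum_{j\le i}a_j\big[f_j(z)+h(z)+\inner{e_j}{z-z_{j-1}}\big].
\]
Write $d_i=z_i-z_{i-1}$. Averaging the two strong convexity inequalities for $\Gamma_{i-1}$ gives
\begin{align}
\Gamma_i(z_i)-\Gamma_{i-1}(z_{i-1})
&\ge\tfrac\alpha4\|d_i\|^2+\tfrac1{4t}\|d_i\|_M^2+a_i\big[f_i(z_i)+h(z_i)+\inner{e_i}{d_i}\big]\notag\\
&\ge\tfrac\alpha4\|d_i\|^2+a_i\big[f_i(z_i)+h(z_i)\big]-ta_i^2\|e_i\|_{M^{-1}}^2. \label{eq:dual}
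\end{align}
Next, $x_i-y_i=(a_i/A_i)(\hat z_i-\hat z_{i-1})$. Smoothness and convexity of $f$ therefore give
\begin{align}
A_if(x_i)-A_{i-1}f(x_{i-1})
&\le a_if_i(\hat z_i)+\frac{La_i^2}{2A_i}\|\hat z_i-\hat z_{i-1}\|^2\notag\\
&\le a_if_i(z_i)+a_i\inner{\nabla f(y_i)}{\zeta_i}+\frac{6L}{I^2}\big(\|d_i\|^2+\|\zeta_i\|^2+\|\zeta_{i-1}\|^2\big). \label{eq:primal}
\end{align}
By \eqref{eq:abbr}, $6L/I^2\le\alpha/4$. So the term $\|d_i\|^2$ in \eqref{eq:primal} is absorbed by the one in \eqref{eq:dual}.

We have $\Gamma_i(z_i)\le\Gamma_i(x_*)-\frac\alpha2\|z_i-x_*\|^2$. Also $\E\Gamma_i(x_*)\le\omega(x_*)$, because $z_{j-1}$ is determined before $s_j$ is drawn. Finally, $\E\|e_j\|_{M^{-1}}^2\le\nu/q$. Summing \eqref{eq:dual} and \eqref{eq:primal} and using \eqref{eq:est}, we obtain for $0\le i\le I$
\begin{equation}\label{eq:summed}
\E\Big[A_if(x_i)+\sum_{j\le i}a_jh(z_j)+\frac\alpha2\|z_i-x_*\|^2\Big]
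\le\Omega+\frac{4t\nu}{3qI}+\frac{12Lv}{I}+\sqrt{\frac v{I^3}}\,\max_j\E\|\nabla f(y_j)\| .
\end{equation}
Let $\varrho^2=\max_{0\le j\le I}\E\|z_j-x_*\|^2$, which is finite by (A5). Each $y_j$ is a fixed convex combination of the estimates, so $\E\|\nabla f(y_j)\|\le L(\varrho+\sqrt v)$. The last term of \eqref{eq:summed} is thus at most
\[
\frac\alpha4\varrho^2+\frac{L^2v}{\alpha I^3}+\frac{Lv}{I^{3/2}}\le\frac\alpha4\varrho^2+\frac{2Lv}{I}.
\]
Hence the left side of \eqref{eq:summed} is at most $\mathcal E+\frac\alpha4\varrho^2$ for every $i$. All its terms are nonnegative, so maximizing over $i$ gives $\frac\alpha4\varrho^2\le\mathcal E$. The lemma follows from the case $i=I$ and the convexity of $h$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ada}]
We have $x_I-\bar x=\sum_ia_i\zeta_i$. Splitting each $\zeta_i$ into its conditional mean and a martingale difference gives
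\begin{equation}\label{eq:close}
\E\|x_I-\bar x\|^2\le\frac{2v}{I^3}+2v\sum_ia_i^2\le\frac{5v}I .
\end{equation}
Let $e=\bar s-\nabla f(x_I)$. Smoothness, Young's inequality and the definition of $w$ yield
\begin{align*}
\phi(w)&\le f(x_I)+\inner{\bar s}{w-x_I}+h(w)+L\|w-x_I\|^2+\frac{\|e\|^2}{2L}\\
&\le f(x_I)+\inner{\bar s}{\bar x-x_I}+h(\bar x)+L\|\bar x-x_I\|^2+\frac{\|e\|^2}{2L}.
\end{align*}
Under the expectation, $\bar s$ in the last line may be replaced by $\nabla f(x_I)$. Since $f\ge0$, we have $\|\nabla f(x_I)\|^2\le2Lf(x_I)$, and hence
\[
\inner{\nabla f(x_I)}{\bar x-x_I}\le f(x_I)+\tfrac L2\|\bar x-x_I\|^2 .
\]
By \eqref{eq:basic}, $\E\|e\|^2\le L\nu/(qI)$. Lemma~\ref{lem:sum} and \eqref{eq:close} now give
\[
\E\phi(w)\le4\mathcal E+\frac{15Lv}{2I}+\frac{\nu}{2qI}.
\]
This implies the claim because $t\ge1$.
\end{proof}

\begin{corollary}\label{cor:restart}
If all estimates satisfy \eqref{eq:est}, then Algorithm~\ref{alg:main} returns $\bar w_K\in\dom h$ with $\E[\phi(\bar w_K)]-\phi_*\le\eps$. Apart from the samples used to form the estimates, it draws at most $96t\nu/\eps+2IK$ samples.
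\end{corollary}

\begin{proof}
We show by induction that $\E[\phi(\bar w_k)]-\phi_*\le\eps_k$. In stage $k$, each of the last two terms in Proposition~\ref{prop:ada} is at most $\eps_k/4$. For $k=1$, \eqref{eq:range} gives $4\Omega\le LD^2/8\le\eps_1/2$. For $k\ge2$, \eqref{eq:range} and \eqref{eq:basic} give $4\Omega\le(\phi(\bar w_{k-1})-\phi_*)/4$, whose mean is at most $\eps_k/2$. Stage $k$ draws $2q_kI\le48t\nu/\eps_k+2I$ samples, and summing over $k$ gives the count.
\end{proof}

With kernels \eqref{ker:E} and \eqref{ker:M}, computing $z_i$ needs no samples. Corollary~\ref{cor:restart} then recovers the two known bounds: $\cO(\kappa\nu/\eps+\sqrt\kappa\,\ell)$ without $M$, and $\cO(\nu/\eps+\sqrt\kappa\,\ell)$ with $M$.

\section{Proximal Subproblem Solver}\label{sec:pss}

This section supplies the estimates for kernel \eqref{ker:P} and proves the following result.

\begin{proposition}\label{prop:rec}
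For every $r\ge0$, ASPM$_r(\eps)$ returns $\bar w\in\dom h$ with $\E[\phi(\bar w)]-\phi_*\le\eps$. Its expected number of samples is
\[
\cO_r\Big(\kappa^{\beta_r}\log^{2r}(3\kappa)\,\frac\nu\eps+\kappa\,\ell^{\,r+1}\Big).
\]
\end{proposition}

Let $\lam=32/(t\mu)$. With kernel \eqref{ker:P}, the point $z_i$ solves the proximal subproblem
\begin{equation}\label{eq:sub}
\min_z\ \Big\{f(z)+t\sum_{j\le i}a_j\inner{s_j}{z}+\frac1{2\lam}\|z-c\|^2\Big\}+(1+tA_i)h(z).
\end{equation}
Given the past, \eqref{eq:sub} satisfies (A1)--(A5) with the same $M$, $\nu$ and $D$, and with
\[
\mu'=1/\lam,\qquad L'=L+1/\lam,\qquad\kappa'=1+\lam L .
\]
One oracle call for \eqref{eq:sub} costs one oracle call for $f$. Algorithm~\ref{alg:pss} applies the multilevel estimator of \cite{BG,ACJJS} to this problem.

\begin{algorithm}[H]
\caption{Proximal Subproblem Solver, PSS$_r(v)$}\label{alg:pss}
\begin{algorithmic}
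\STATE \textbf{Input:} Problem \eqref{eq:sub} and $v>0$. Set $P=\lceil3\log_2I\rceil$ and $\delta_k=2^{-k}v/(16\lam P)$. All runs below are independent and are applied to \eqref{eq:sub}.
\STATE \textbf{Step 1.} Set $\hat z=\mathrm{ASPM}_{r-1}(\delta_0)$.
\FOR{$k=1,\ldots,P$}
\STATE \textbf{Step 2.} Independently with probability $2^{-k}$, compute $u=\mathrm{ASPM}_{r-1}(\delta_k)$ and $u'=\mathrm{ASPM}_{r-1}(\delta_{k-1})$, and add $2^k(u-u')$ to $\hat z$.
\ENDFOR
\STATE \textbf{Output:} $\hat z$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:pss}
Suppose that for $0\le k\le P$, ASPM$_{r-1}(\delta_k)$ solves \eqref{eq:sub} to expected accuracy $\delta_k$ with at most $X/\delta_k+Y$ samples in expectation. Then the output of PSS$_r(v)$ satisfies \eqref{eq:est}. Its expected cost is at most $48P^2\lam X/v+3Y$.
\end{lemma}

\begin{proof}
Let $z$ solve \eqref{eq:sub}, let $u_k$ be an output of ASPM$_{r-1}(\delta_k)$, and put $v_0=v/(8P)$. By strong convexity, $\E\|u_k-z\|^2\le2\lam\delta_k=2^{-k}v_0$. The means telescope, so $\E\hat z=\E u_P$ and
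\[
\|\E\hat z-z\|^2\le2^{-P}v_0\le v/I^3 .
\]
The summands of $\hat z$ are independent. The first has variance at most $v_0$. The $k$-th correction has second moment at most $2^k\cdot2(2^{-k}+2^{1-k})v_0=6v_0$. Hence $\E\|\hat z-z\|^2\le(2+6P)v_0\le v$.

The expected cost is at most
\[
\frac X{\delta_0}+Y+\sum_{k=1}^P2^{1-k}\Big(\frac X{\delta_k}+Y\Big)\le\frac{3PX}{\delta_0}+3Y. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rec}]
We use induction on $r$. The case $r=0$ is Corollary~\ref{cor:restart}. For $r\ge1$, the accuracy claim follows from Lemma~\ref{lem:pss} and Corollary~\ref{cor:restart}. It remains to count samples.

Since $t=\kappa^{\beta_r}$, we have $L'\le2L$ and $\kappa'\le33\kappa^{1-\beta_r}$. Every inner tolerance $\delta$ satisfies $\eps/\delta\le(3\kappa)^{\cO(1)}$, so the logarithm in \eqref{eq:abbr} is $\cO(\ell)$ for every inner problem. By the induction hypothesis, Lemma~\ref{lem:pss} applies with
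\[
X=\cO_r\big((\kappa')^{\beta_{r-1}}\log^{2r-2}(3\kappa)\,\nu\big),\qquad Y=\cO_r(\kappa'\ell^{\,r}).
\]
Stage $k$ makes $I+1$ calls to PSS with $v=I\eps_k/(256L)$. As $\lam L\le\kappa'$, these calls cost $\cO(P^2\kappa'X/\eps_k+IY)$ samples in expectation. We sum over the $K=\cO(\ell)$ stages and add the samples counted in Corollary~\ref{cor:restart}. The total is
\[
\cO_r\Big(\big[t+(\kappa')^{1+\beta_{r-1}}\log^{2r}(3\kappa)\big]\frac\nu\eps+\sqrt\kappa\,\kappa'\ell^{\,r+1}\Big).
\]
The claim follows from $(1-\beta_r)(1+\beta_{r-1})=\beta_r$ and $1-\beta_r\le1/2$.
\end{proof}

\section{Probability Booster and the Sample Complexity Bound}\label{sec:pb}

The boosters of \cite{DDXZ,Liang} select a candidate by measuring distances. The relevant norm is unknown here, so we compare objective values instead, by integrating stochastic gradients along a segment. The variance of this comparison is controlled by $\|\cdot\|_M$, although computing it does not require $M$.

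\begin{algorithm}[H]
\caption{Probability Booster, PB$_r(\eps,p)$}\label{alg:pb}
\begin{algorithmic}
\STATE \textbf{Input:} $\eps>0$ and $p\in(0,1/2]$. Set $n=\lceil6\log(2/p)\rceil$ and $q=\lceil4\kappa+275\nu/\eps\rceil$.
\STATE \textbf{Step 1.} Draw a candidate $w=\mathrm{ASPM}_r(\eps/100)$.
\STATE \textbf{Step 2.} Perform $n$ independent tests. Each draws a new point $w'=\mathrm{ASPM}_r(\eps/100)$ and passes if
\[
Z:=h(w)-h(w')+\frac1q\sum_{i=1}^q\Big\langle s\Big(w'+\frac iq(w-w'),\xi_i\Big),\,w-w'\Big\rangle\le\frac\eps2 .
\]
\STATE \textbf{Step 3.} If more than half of the tests pass, output $w$. Otherwise return to Step 1.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:test}
Fix $w\in\dom h$ and let $\Delta=\phi(w)-\phi_*$. If $\Delta\le\eps/10$, a test passes with probability at least $0.8$. If $\Delta>\eps$, it passes with probability at most $0.2$.
\end{lemma}

\begin{proof}
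By Markov's inequality, $\Delta':=\phi(w')-\phi_*\le\eps/10$ with probability at least $0.9$. Condition on such a $w'$. The mean of the average in $Z$ is a right Riemann sum for $f(w)-f(w')$. Its integrand is nondecreasing and $L\|w-w'\|^2$-Lipschitz. By \eqref{eq:basic}, both $\mu\|w-w'\|^2$ and $\|w-w'\|_M^2$ are at most $4(\Delta+\Delta')$. Therefore
\[
0\le\E Z-(\Delta-\Delta')\le\frac{2\kappa(\Delta+\Delta')}q,\qquad \operatorname{Var}Z\le\frac{4\nu(\Delta+\Delta')}q .
\]
If $\Delta\le\eps/10$, then $\E Z\le0.2\eps$ and $\operatorname{Var}Z\le0.8\nu\eps/q$. If $\Delta>\eps$, then $\E Z-\eps/2\ge0.4\Delta$ and $\operatorname{Var}Z\le4.4\nu\Delta/q$. In both cases, Chebyshev's inequality bounds the probability of the wrong outcome by $27.5\nu/(q\eps)\le0.1$.
\end{proof}

We can now state the first main result.

\begin{theorem}\label{thm:upper}
Assume (A1)--(A5), and let $r\ge0$, $\eps>0$ and $p\in(0,1/2]$. Then PB$_r(\eps,p)$, which does not use $M$, returns $w$ with $\Prob(\phi(w)-\phi_*\le\eps)\ge1-p$. Its expected number of samples is
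\[
\cO_r\left(\Big[\kappa^{F_{2r+1}/F_{2r+2}}\log^{2r}(3\kappa)\,\frac\nu\eps+\kappa\,\ell^{\,r+1}\Big]\log\frac1p\right).
\]
\end{theorem}

\begin{proof}
In either case of Lemma~\ref{lem:test}, Hoeffding's inequality shows that the majority is wrong with probability at most $\exp(-0.18n)\le p/2$. So one round of Steps 1--3 stops with probability at least $0.9(1-p/2)\ge1/2$. It stops with $\phi(w)-\phi_*>\eps$ with probability at most $p/2$.

The rounds are independent and identically distributed. Hence the failure probability is at most $p$, and the expected number of rounds is at most two. A round uses $n+1$ runs of ASPM$_r$ and $nq$ further samples. Proposition~\ref{prop:rec} completes the proof.
\end{proof}

\section{A Nested Chain Function}\label{sec:hard}

The lower bound rests on a function whose coordinates must be discovered in order. A smooth chain has at most about $\sqrt\kappa$ useful links, and noise can hide each link for about $\nu/\eps$ queries. This gives the exponent $1/2$.

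To go further, we replace each link by a shorter and stiffer chain. The outer chain acts only on the \emph{right half} of this inner chain. Because the inner chain is stiff, the oracle can report the outer force at the inner chain's first coordinate while making only a small error in the norm $\|\cdot\|_{M^{-1}}$. A method must then either traverse the left half or wait until this small error is revealed. We nest this construction $r$ times.

Fix $r\ge1$ and a power of two $B\ge2$. Define lengths and weights by
\[
n_k=B^{F_{2k+2}-1}\quad(0\le k\le r),\qquad b_k=B^{F_{2r-1}-F_{2k-1}}\quad(1\le k\le r),
\]
and put $n=n_r$ and $m=\log_2n$. Then $1=n_0<\dots<n_r$ and $b_1\ge\dots\ge b_r=1$. The identities $F_{2k+2}=2F_{2k}+F_{2k-1}$ and $F_{2k}=2F_{2k-1}-F_{2k-3}$ give
\begin{equation}\label{eq:fib}
\frac{b_kn_k}{n_{k-1}^2}=B^2b_1,\qquad \frac{n_{k-1}b_k^2}{b_{k-1}}=b_1\ \ (k\ge2),\qquad nB^2b_1=B^{2F_{2r+1}},\qquad\frac n{b_1}=B^{2F_{2r}}.
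\end{equation}
The first identity says that all levels have the same smoothness constant. The second will imply that all levels reveal coordinates at the same speed.

Call $j\in\{0,\ldots,n\}$ \emph{admissible} if $(j\bmod n_k)\le n_k/2$ for $1\le k\le r-1$. Both $0$ and $n$ are admissible. At least $n/2^r$ admissible indices are smaller than $n/2$, since it suffices that $r-1$ specified binary digits vanish.

\begin{proposition}\label{prop:hard}
There exist a function $\Phi:\R^n\to\R$ with Lipschitz gradient, a matrix $M_0$, and a number $\Lambda=C_rB^2b_1$, where $C_r\ge1$ depends only on $r$, with the following properties. Put $\theta=\Lambda+\frac1{8n}$ and $\Psi=\Phi-\theta\|\cdot\|^2$.
\begin{itemize}
\item[(a)] We have $\frac1{4n}\Id\preceq M_0\preceq\Lambda\,\Id$, and $M_0\preceq\nabla^2\Phi\preceq5\Lambda\,\Id$ almost everywhere. Moreover, $\Psi(0)=1$ and $\|\nabla\Psi\|\le3\Lambda\sqrt n$.
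\item[(b)] We have $\Phi(\mathbf 1)=1/8$, and $\Phi(z)\ge1/4$ whenever $z_i=0$ for all $i>n/2$.
\item[(c)] Let $j$ be admissible and let $z_i=0$ for all $i>j$. Then $\nabla\Psi(z)=w_0+w_1+\dots+w_r$ for vectors $w_k=w_k(j,z)$ such that $w_0$ vanishes beyond coordinate $j$ and, for $1\le k\le r$,
\[
w_k\text{ vanishes beyond coordinate }j+n_{k-1},\qquad n_{k-1}\|w_k\|_{M_0^{-1}}^2=\cO_r(m^3b_1).
\]
\end{itemize}
\end{proposition}

We prove the proposition at the end of the section. Its building block is a function that is strongly convex along a long-range difference, although its gradient is that of a chain. For even $l$ and $y\in\R^l$, let
\[
T(y)=\frac1l\Big(\sum_{i\le l/2}y_i-\sum_{i>l/2}y_i\Big).
\]

\begin{lemma}\label{lem:gadget}
For every even $l\ge2$ there is a $C^2$ function $G_l\ge0$ on $\R^l$ such that, for all $v\in[-2,2]^l$ and $y\in\R^l$:
\begin{itemize}
\item[(a)] $T(y)^2\le y^\top\nabla^2G_l(v)y\le100\,l\|y\|^2$;
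\item[(b)] $\nabla G_l(v)=\sum_{i<l}g_i(\be_i-\be_{i+1})$, where $|g_i|\le21$, and $g_i=0$ if $v_i=v_{i+1}$;
\item[(c)] $G_l(v)=0$ if $v$ is constant, and $G_l(v)\ge1$ if $|v_1-v_l|\ge1/2$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{sec:tech}.

A \emph{cell of level $k$} is a dyadic interval of $\{1,\ldots,n\}$ of length $n_{k-1}$. For a cell $C$, let $\pi_C$ be the uniform probability vector on the right half of $C$. If $C=\{i\}$, let $\pi_C=\be_i$. We call $\inner{\pi_C}{u}$ the \emph{reading} of $u$ on $C$.

Let $\mathcal J_k$ be the family of dyadic intervals $J$ with $n_{k-1}<|J|\le n_k$. For $J\in\mathcal J_k$, let $u^J$ list in order the readings of $u$ on the level-$k$ cells inside $J$. With $C_*$ denoting the first cell of level $r$, define
\[
\rho(u)=(\inner{\pi_{C_*}}{u}-1)^2+\sum_{k=1}^r\sum_{J\in\mathcal J_k}b_k\,G_{|J|/n_{k-1}}(u^J),\qquad
Q(y)=\sum_{k=1}^r\sum_{J\in\mathcal J_k}b_k\,T(y^J)^2 .
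\]

\begin{lemma}\label{lem:rho}
For a suitable $C_r$, all $u\in[-2,2]^n$ and $y\in\R^n$ satisfy
\[
Q(y)\le y^\top\nabla^2\rho(u)y\le\Lambda\|y\|^2,\qquad\|\nabla\rho(u)\|_\infty\le\Lambda .
\]
\end{lemma}

\begin{proof}
The lower bound follows from Lemma~\ref{lem:gadget}(a). The squared readings of $y$ on all level-$k$ cells sum to at most $2\|y\|^2/n_{k-1}$. The possible values of $l=|J|/n_{k-1}$ at level $k$ sum to at most $2n_k/n_{k-1}$. By \eqref{eq:fib}, level $k$ therefore contributes at most $400B^2b_1\|y\|^2$ to the Hessian form. The first term of $\rho$ contributes at most $2\|y\|^2$.

Each cell lies in at most $m$ intervals $J$ of its level, so Lemma~\ref{lem:gadget}(b) gives $\|\nabla\rho(u)\|_\infty\le42rmb_1+6$. Since $m=\cO_r(\log B)$, this is $\cO_r(B^2b_1)$.
\end{proof}

\begin{lemma}\label{lem:osc}
If $1\le k\le r$ and $i,i'$ lie in the same dyadic interval of length $n_k$, then
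\[
|y_i-y_{i'}|\le2^{k+1}\sqrt{mQ(y)/b_k}.
\]
\end{lemma}

\begin{proof}
Let $o_k$ be the largest such difference, and put $o_0=0$. Fix a dyadic interval of length $n_k$ and consider the readings of $y$ on its level-$k$ cells. Passing from $J\in\mathcal J_k$ to one of its halves changes the average reading by $\pm T(y^J)$. So each reading differs from the average of all of them by a sum of at most $m$ distinct terms $\pm T(y^J)$. By the Cauchy--Schwarz inequality, this sum is at most $\sqrt{mQ(y)/b_k}$ in absolute value.

A coordinate differs from the reading of its cell by at most $o_{k-1}$. Hence $o_k\le2\sqrt{mQ(y)/b_k}+2o_{k-1}$. Since $b_{k-1}\ge b_k$, induction gives $o_k\le(2^{k+1}-2)\sqrt{mQ(y)/b_k}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Let $\psi$ be the odd function with $\psi(x)=x$ on $[0,1]$ and $\psi(x)=1+\tanh(x-1)$ for $x>1$. It is $C^2$, with $|\psi|\le2$, $0\le\psi'\le1$ and $|\psi''|\le1$. Applying it coordinatewise, define
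\[
\Phi(z)=\rho(\psi(z))+\Lambda\sum_{i=1}^n(|z_i|-1)_+^2+\frac{\|z\|^2}{8n},\qquad
\|y\|_{M_0}^2=\frac{Q(y)}2+\frac{\|y\|^2}{4n}.
\]

(a) The bounds on $M_0$ follow from Lemma~\ref{lem:rho}. Suppose that no $|z_i|$ equals $1$. Put $u=\psi(z)$, $y'_i=\psi'(z_i)y_i$, and $Y=\sum_{i:|z_i|>1}y_i^2$. Then
\[
y^\top\nabla^2\Phi(z)y=y'^\top\nabla^2\rho(u)y'+\sum_i\partial_i\rho(u)\psi''(z_i)y_i^2+2\Lambda Y+\frac{\|y\|^2}{4n}.
\]
The second term has absolute value at most $\Lambda Y$. The first term is at most $\Lambda\|y\|^2$, and it is at least
\[
Q(y')\ge\tfrac12Q(y)-Q(y-y')\ge\tfrac12Q(y)-\Lambda Y .
\]
This proves both Hessian bounds. Finally, $\Psi(0)=\rho(0)=1$, and each partial derivative of $\Psi$ is at most $\Lambda+2\Lambda$ in absolute value.

(b) Since $\rho(\mathbf 1)=0$, we have $\Phi(\mathbf 1)=1/8$. Suppose that $z$ vanishes beyond $n/2$, and let $u=\psi(z)$. The last level-$r$ reading of $u$ is then zero. If the first reading is at most $1/2$, the first term of $\rho(u)$ is at least $1/4$. Otherwise the term with $J=\{1,\ldots,n\}$ is at least $1$, by Lemma~\ref{lem:gadget}(c).

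(c) If $j=n$, take $w_0=\nabla\Psi(z)$. Let $j<n$ and $u=\psi(z)$. Beyond coordinate $j$, the vectors $\nabla\Psi(z)$ and $\nabla\rho(u)$ agree. The latter is a linear combination of the vectors $\pi_C$.

Let $C^k$ be the level-$k$ cell containing $j+1$. The earlier level-$k$ cells lie in $\{1,\ldots,j\}$. Because $j$ is admissible, the support of $\pi_{C^k}$ lies beyond $j$. So the readings of $u$ on $C^k$ and on all later cells vanish. By Lemma~\ref{lem:gadget}(b), the later cells have coefficient zero. Beyond coordinate $j$, therefore, $\nabla\rho(u)$ equals
\[
\sum_{k=1}^r\alpha_k\pi_{C^k},\qquad\text{where }|\alpha_k|\le27mb_k .
\]
With the convention $\be_0=0$, set
\[
w_1=\sum_{k=1}^r\alpha_k(\be_{j+1}-\be_j),\qquad w_k=\alpha_k(\pi_{C^k}-\be_{j+1})\quad(2\le k\le r),
\]
and let $w_0$ be the remainder. Since $\pi_{C^1}=\be_{j+1}$, all the support conditions hold.

For $k\ge2$, both $\pi_{C^k}$ and $\be_{j+1}$ are probability vectors on $C^k$, which has length $n_{k-1}$. Lemma~\ref{lem:osc} and duality give $\|w_k\|_{M_0^{-1}}^2=\cO_r(m^3b_k^2/b_{k-1})$. By \eqref{eq:fib}, this is the required bound.

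For $w_1$, it suffices to show that $\alpha_k\neq0$ implies
\begin{equation}\label{eq:bond}
\|\be_{j+1}-\be_j\|_{M_0^{-1}}=\cO_r(\sqrt{m/b_k}),
\end{equation}
because each summand of $w_1$ then has norm $\cO_r(m^{3/2}\sqrt{b_k})$ and $b_k\le b_1$. Let $k<r$ and $\alpha_k\ne0$. Then $C^k$ and the cell before it lie in a common interval of $\mathcal J_k$. So $j$ and $j+1$ lie in the same dyadic interval of length $n_k$, and \eqref{eq:bond} follows from Lemma~\ref{lem:osc}. For $k=r$, the same lemma gives
\[
\|y\|_\infty\le\frac{\|y\|}{\sqrt n}+2^{r+1}\sqrt{mQ(y)}=\cO_r(\sqrt m)\,\|y\|_{M_0},
\]
which implies \eqref{eq:bond} because $b_r=1$.
\end{proof}

\section{Lower Bound and the Optimal Exponent}\label{sec:lower}

A \emph{method} is now any randomized procedure that chooses query points in $\R^d$ adaptively, observes the oracle's answers, and outputs a point at a stopping time. The second main result is as follows.

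\begin{theorem}\label{thm:lower}
For every $r\ge1$ there are constants $c,C>0$, depending only on $r$, with the following property. Let
\[
\kappa=L/\mu\ge C,\qquad \nu/\eps\ge\kappa,\qquad D^2\ge10\eps/\mu,\qquad d\ge C\kappa^6\log(\nu/\eps).
\]
Suppose that a method returns an $\eps$-solution with probability at least $1/2$ on every instance in $\R^d$ that satisfies (A1)--(A5) for some $M$. Then, on some such instance, its expected number of samples is at least
\[
c\,\frac{\kappa^{F_{2r}/F_{2r+1}}}{\log^3\kappa}\cdot\frac\nu\eps .
\]
This remains true if $h$ is the indicator of a fixed ball and the eigenvalues of $M$ are known.
\end{theorem}

\begin{proof}
Let $B$ be the largest power of two for which $48\Lambda n\le\kappa$. By \eqref{eq:fib},
\begin{equation}\label{eq:B}
n/b_1=\Omega_r(\kappa^{F_{2r}/F_{2r+1}}),\qquad m=\cO(\log\kappa).
\end{equation}
Rescaling the objective and the variable leaves $\kappa$, $\nu/\eps$ and $\mu D^2/\eps$ unchanged. We may therefore assume $\eps=1/20$ and $\mu=1/(8n)$. Then $L\ge6\Lambda$, $D\ge2\sqrt n$ and $\nu\ge\Lambda n$. Let $h$ be the indicator of the ball of radius $\sqrt n$ about the origin.

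\paragraph{The objective.}
Let $U\in\R^{d\times n}$ have orthonormal columns $U_1,\ldots,U_n$. Put $R=C_0\Lambda n^{3/2}$, where $C_0$ is a large absolute constant. Fix a smooth radial function $\chi:\R^d\to[0,1]$ that equals $1$ for $\|x\|\le R$ and $0$ for $\|x\|\ge2R$. We choose it with $\|\nabla\chi\|=\cO(1/R)$ and with $\|\nabla^2\chi\|=\cO(1/R^2)$ in operator norm. Define
\[
f(x)=\theta\|x\|^2+\chi(x)\Psi(U^\top x),\qquad M=\tfrac12\big[UM_0U^\top+\Lambda(\Id-UU^\top)\big].
\]
The eigenvalues of $M$ do not depend on $U$, and $M\succeq\frac1{8n}\Id$. Almost everywhere,
\[
\nabla^2f=\chi\big[U\nabla^2\Phi\,U^\top+2\theta(\Id-UU^\top)\big]+(1-\chi)\,2\theta\,\Id+E,
\]
where $E$ collects the terms containing derivatives of $\chi$. By Proposition~\ref{prop:hard}(a), $\|E\|=\cO(\Lambda\sqrt n/R)\le\frac1{8n}$, and the remaining terms lie between $2M$ and $5\Lambda\,\Id$. Hence $M\preceq\nabla^2f\preceq6\Lambda\,\Id$, so (A3) and (A4) hold.

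Proposition~\ref{prop:hard}(b) gives $\phi_*\le f(U\mathbf 1)=1/8$. On $\dom h$ we have $f(x)\ge\Phi(U^\top x)$. Also $\Phi$ is $\cO(\Lambda\sqrt n)$-Lipschitz on the ball of radius $\sqrt n$. For large $C_0$, it follows that
\begin{equation}\label{eq:gap}
|\inner{U_i}{x}|\le1/R\ \text{ for all }i>n/2\quad\Longrightarrow\quad\phi(x)-\phi_*\ge\tfrac14-\tfrac1{16}-\tfrac18>\eps .
\end{equation}

\paragraph{The oracle.}
If $\|x\|\ge2R$, the oracle returns $\nabla f(x)=2\theta x$. Otherwise let $z=U^\top x$, and let $j$ be the smallest admissible index such that $|z_i|\le1/R$ for all $i>j$. Let $\tilde z$ be $z$ with the coordinates beyond $j$ set to zero. With $w_k=w_k(j,\tilde z)$ as in Proposition~\ref{prop:hard}(c), put
\[
g_0=2\theta x+\Psi(\tilde z)\nabla\chi(x)+\chi(x)Uw_0,\qquad g_k=\chi(x)Uw_k\quad(1\le k\le r),
\]
and $g_{r+1}=\nabla f(x)-\sum_{k=0}^rg_k$.

The vector $g_{r+1}$ is the error caused by replacing $z$ with $\tilde z$ in the formula for $\nabla f(x)$. Since $\|z-\tilde z\|\le\sqrt n/R$, we have $\|g_{r+1}\|=\cO(1/(C_0n))$. Thus $\|g_{r+1}\|_{M^{-1}}^2\le1/n$ for large $C_0$. Together with Proposition~\ref{prop:hard}(c), this shows that for $W$ equal to a suitable $r$-dependent multiple of $m^3b_1$, with $W\ge1$,
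\[
n_{k-1}\|g_k\|_{M^{-1}}^2\le\frac W{r+1}\qquad(1\le k\le r+1).
\]
Let $p_k=W/(\nu n_{k-1})$. These numbers are at most $1$ when $\kappa$ is large, because $\nu\ge\Lambda n\ge b_12^m$. Let $\xi=(\xi_1,\ldots,\xi_{r+1})$ have independent Bernoulli$(p_k)$ entries, and define
\begin{equation}\label{eq:oracle}
s(x,\xi)=g_0+\sum_{k=1}^{r+1}\frac{\xi_k}{p_k}\,g_k .
\end{equation}
This oracle is unbiased. Its variance in the norm $\|\cdot\|_{M^{-1}}$ is at most $\sum_k\|g_k\|_{M^{-1}}^2/p_k\le\nu$. So (A1) and (A2) hold.

\paragraph{The speed of discovery.}
Draw $U$ uniformly at random. Let $\xi^1,\xi^2,\ldots$ be the successive samples, and define
\[
X_\tau=\sum_{\tau'\le\tau}\sum_{k=1}^{r+1}n_{k-1}\xi_k^{\tau'},\qquad N=\Big\lfloor\frac{n\nu}{2^{r+3}(r+1)W}\Big\rfloor .
\]
Then $\E X_N=N(r+1)W/\nu\le n/2^{r+3}$. With probability at least $7/8$, therefore, $X_N<n/2^r$. Condition on samples with this property and on the method's internal randomness. The matrix $U$ is still uniform. Moreover, $\xi_{r+1}^\tau=0$ for all $\tau\le N$.

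List the admissible indices as $0=\iota_0<\iota_1<\cdots$, and put $P_\tau=\iota_{X_\tau}$. These numbers are now fixed. They satisfy $P_N<n/2$ and $P_\tau-P_{\tau-1}\ge X_\tau-X_{\tau-1}$.

We regard the method's output as one more query, repeated if the method stops early. Consider a \emph{simulated} run with queries $x_1,\ldots,x_{N+1}$. In it, query $\tau\le N$ is answered by the rule above, except that the coordinates of $z=U^\top x_\tau$ beyond $P_{\tau-1}$ are first set to zero. In that computation $j\le P_{\tau-1}$. By Proposition~\ref{prop:hard}(c), the answer \eqref{eq:oracle} involves only the columns $U_1,\ldots,U_{P_\tau}$. By induction, $x_\tau$ is a function of $U_1,\ldots,U_{P_{\tau-1}}$.

Given these columns, each later column $U_i$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. For a uniform unit vector $u$ in $\R^k$, the spherical cap bound \cite{Ball} states that $\Prob(|\inner ux|>\eta)\le2\exp(-k\eta^2/(2\|x\|^2))$. Hence, except with probability
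\[
2n(N+1)\exp\Big(-\frac{d-n}{8R^4}\Big)\le\frac18,
\]
every $x_\tau$ with $\|x_\tau\|<2R$ satisfies $|\inner{U_i}{x_\tau}|\le1/R$ for all $i>P_{\tau-1}$. The displayed inequality follows from the assumption on $d$, because $R^4=\cO(\kappa^6)$ and $\log(16n(N+1))=\cO(\log(\nu/\eps))$.

On this event, the extra truncation changes neither $j$ nor $\tilde z$. So the simulated and the real run coincide. By \eqref{eq:gap}, none of $x_1,\ldots,x_{N+1}$ is an $\eps$-solution.

\paragraph{Conclusion.}
With probability at least $3/4$, the method does not output an $\eps$-solution within $N$ queries. The same then holds for some fixed $U$. On that instance the method succeeds with probability at least $1/2$, so it makes more than $N$ queries with probability at least $1/4$. Its expected number of queries is thus at least $(N+1)/4=\Omega_r(n\nu/(m^3b_1))$. The theorem follows from \eqref{eq:B}.
\end{proof}

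\begin{corollary}\label{cor:main}
Fix $p\in(0,1/2]$ and $a\ge1$. Suppose that $\nu/\eps\ge\kappa$ and $10\le\mu D^2/\eps\le(\nu/\eps)^a$. Consider the smallest worst-case expected number of samples, over all dimensions, with which a method that is not given $M$ finds an $\eps$-solution with probability at least $1-p$ under (A1)--(A5). As $\kappa\to\infty$, this number equals
\[
\kappa^{(\sqrt5-1)/2+o(1)}\,\frac\nu\eps .
\]
\end{corollary}

\begin{proof}
Here $\ell=\cO(a\log(\nu/\eps))$ and $\kappa\le\sqrt\kappa\sqrt{\nu/\eps}$. So for fixed $r$ and $a$, the additive term in Theorem~\ref{thm:upper} is $\cO(\sqrt\kappa\,\nu/\eps)$. Both $F_{2r+1}/F_{2r+2}$ and $F_{2r}/F_{2r+1}$ tend to $(\sqrt5-1)/2$. Apply Theorems~\ref{thm:upper} and~\ref{thm:lower} with arbitrarily large fixed $r$.
\end{proof}

\section{Conclusions}\label{sec:conc}

We considered smooth strongly convex stochastic problems whose noise is small relative to the curvature in some unknown norm. Accelerated proximal steps exploit this alignment without learning the norm, and they reduce the overhead from $\kappa$ to $\kappa^{\gamma+o(1)}$. In high dimension and at high accuracy, no method has a smaller exponent.

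Four questions remain open. First, the hard oracle is heavy-tailed and depends on the query point. A smaller exponent may be possible for Gaussian noise with a fixed covariance. Second, the lower bound needs a dimension that is polynomial in $\kappa$, and we do not know the optimal overhead in lower dimensions. Third, our bounds match at fixed confidence. We have not shown that the factor $\log(1/p)$ must multiply the overhead. Finally, the method takes $L$, $\mu$ and $\nu$ as inputs, and it would be useful to adapt to them as well.

\appendix

\section{Technical Results}\label{sec:tech}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
Define the $C^2$ functions
\[
S(x)=\int_0^x\big[1-(1-\tau^2)_+^2\big]\,d\tau,\qquad H(x)=\sqrt{1+x^2}-1 .
\]
We have $S'(0)=0$, $0\le S'\le1$, $|S''|\le2$ and $|S(x)-x|\le1$. Outside $(-1,1)$, $S'=1$ and $S''=0$. We also have $H'(0)=0$, $|H'|\le1$ and $0\le H''\le1$, with $H''\ge1/3$ on $[-1,1]$.

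For $1\le i<l$, put $\Delta_i=v_i-v_{i+1}$ and $c_i=\min\{i,l-i\}/l\in[0,1/2]$. Summation by parts gives $T(v)=\sum_ic_i\Delta_i$. Define
\[
Y(v)=\frac1l\sum_{i<l}c_iS(l\Delta_i),\qquad G_l(v)=Y(v)^2+\frac{18}l\sum_{i<l}H(l\Delta_i).
\]
On $[-2,2]^l$ we have $|Y|\le|T(v)|+1/2\le5/2$.

(a) Let $d_i=y_i-y_{i+1}$ and $\Sigma=\sum_{i:|l\Delta_i|<1}d_i^2$. With all derivatives evaluated at $l\Delta_i$,
\begin{equation}\label{eq:hess}
y^\top\nabla^2G_l(v)y=2\Big(\sum_ic_iS'd_i\Big)^2+2lY\sum_ic_iS''d_i^2+18l\sum_iH''d_i^2 .
\end{equation}
Write $\sum_ic_iS'd_i=T(y)-\eta$, where $\eta=\sum_ic_i(1-S')d_i$. Only indices with $|l\Delta_i|<1$ contribute to $\eta$, so $\eta^2\le l\Sigma/4$. The first term of \eqref{eq:hess} is therefore at least $T(y)^2-2\eta^2\ge T(y)^2-l\Sigma/2$. The second term is at least $-5l\Sigma$, and the third is at least $6l\Sigma$. This proves the lower bound. For the upper bound, \eqref{eq:hess} is at most $(\frac12+5+18)\,l\sum_id_i^2\le100\,l\|y\|^2$.

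(b) Differentiation gives $g_i=2Yc_iS'(l\Delta_i)+18H'(l\Delta_i)$. This is at most $21$ in absolute value, and it vanishes when $\Delta_i=0$.

(c) The first claim is clear. For the second, apply Jensen's inequality to the $l-1$ numbers $l\Delta_i$ together with one zero. This gives $G_l(v)\ge18H(v_1-v_l)$, and $18H(1/2)>1$.
\end{proof}

\end{document}
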